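# Matching noise of a whole file imputed by nonparametric regression plus random residual

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matching noise is usually evaluated for one imputed record. This paper evaluates it for the whole file: how many records can be imputed from $n$ donors before some test can tell the file from a genuine sample? We assume one covariate with a positive Lipschitz density on $[0,1]$, a $C^2$ regression function and independent homoschedastic normal errors. Donors and residuals are drawn with replacement. Up to arbitrarily small changes of exponent, the answer is $n^{1/2}$ for distance hot deck. It is $n^{3/4}$ for the Gaussian-kernel local linear estimator plus random residual, at the best fixed bandwidth in $[(\log n)^2/n,1]$. It is $n^{5/6}$ for mean kNN plus random residual, at the best $k$. No local smoother satisfying a stability condition improves on $5/6$. Near this size the kNN file contains almost $n^{2/3}$ repeated residuals, and the error of the fitted curve hides them from every test.

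*Key words:* statistical matching, matching noise, kNN method, local linear regression estimator, total variation distance.

## 1 Introduction

Consider a donor file $B$ of $n$ i.i.d. records from a pair $(X,Z)$, and an independent recipient file $A$ in which only the covariates $X_1,\dots,X_N$ are observed. An imputation procedure uses $B$ to supply values $\tilde Z_1,\dots,\tilde Z_N$. Its matching noise [11] is the discrepancy between the laws of $(X_a,\tilde Z_a)$ and $(X,Z)$, the randomness of $B$ being averaged out.

The matching noise of kNN methods is studied in [10]. Conti, Marella and Scanu [5] consider the procedure that adds a randomly drawn donor residual to a nonparametric regression estimate. They show that it is asymptotically noise-free, and compare it with hot deck by simulation. They prefer the local linear estimator, while mean kNN plus random residual does best for the marginal law of $Z$.

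The motivation given in [5] is that a noise-free file can be analysed as though it had been observed. This requires more than a correct law for each record, because the records share one fitted curve and one pool of residuals. The relevant quantity is the *matching noise of the whole file*,

$$\Delta=d_{TV}\Big(\mathcal L\big((X_a,\tilde Z_a)_{a\le N}\big),\ \mathcal L(X,Z)^{\otimes N}\Big).\tag{1}$$

If $\Delta\to0$, every test and confidence set computed from the imputed file alone has the same asymptotic error probabilities as with genuine data. If $\Delta\to1$, some test separates the two with vanishing errors. We ask how large $N$ may be.

The classical range for drawing with replacement is $N=o(\sqrt n)$, in which no donor is drawn twice [6]. It underlies the general validity of the $m$ out of $n$ bootstrap in [12]. The closest result beyond this range that we know is due to Han and Niles-Weed [8]. They prove a finite de Finetti theorem for $N=o(n)$ when each draw passes independently through a fixed noisy channel. In regression imputation there is no such channel. The only perturbation is the error of the fitted curve, which tends to zero, is common to all records, and is computed from the same data as the residuals. A criterion of type (1) is also used in sample amplification [1], where the aim is to design new procedures that enlarge a sample.

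We show that, under the normal regression model of Section 2, the error of the fit carries the procedures of [5] well beyond $\sqrt n$, and we find the exact exponents. The kNN estimator reaches $5/6$ and the Gaussian-kernel local linear estimator only $3/4$. The difference is due to roughness. A smooth curve has so few degrees of freedom that one can search through all candidates for the one that exposes the repeated residuals. The kNN curve behaves locally like a random walk and defeats such a search.

Section 2 describes the model and the procedures, and Section 3 states the main result. Its negative and positive parts are proved in Sections 4 and 5. Section 6 compares the procedures.

## 2 Nonparametric imputation procedures

Throughout, the law $P_X$ of $X$ has a positive Lipschitz density on $[0,1]$, and

$$Z=m(X)+\epsilon,\qquad m\in C^2[0,1],\qquad \epsilon\sim N(0,\sigma^2)\ \text{independent of }X,\tag{2}$$

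with $\sigma>0$. By rescaling we take $\sigma=1$. The donors are $(x_j,z_j)$, with errors $\epsilon_j$, and are labelled so that $x_1<\dots<x_n$.

We write $U\lesssim V$ if $U\le C(\log n)^CV$ for large $n$, with $C$ independent of $n$. A term of modulus $\lesssim V$ is denoted by $\tilde O(V)$, and a term smaller than every power of $n$ by $O(n^{-\infty})$. "W.h.p." means with probability tending to one. Unmarked norms of vectors and matrices are Euclidean and operator norms.

By Bernstein's inequality and a union bound over a grid, w.h.p.

$$\big|\#\{j:x_j\in I\}-nP_X(I)\big|\le C\big(\sqrt{n|I|\log n}+\log n\big)\quad\text{for all intervals }I.\tag{3}$$

### 2.1 Hot deck methods

In *kNN random hot deck*, $\tilde Z_a=z_{J_a}$, where $J_a$ is drawn uniformly from the labels of the $k$ donors nearest to $X_a$. The draws are independent for different recipients. *Distance hot deck* is the case $k=1$.

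### 2.2 Methods based on a regression estimator

Let $\hat m(x)=\sum_jw_j(x)z_j$, with weights depending only on $x$ and the donor covariates. As in [5], *regression plus random residual* imputes

$$\tilde Z_a=\hat m(X_a)+\hat\epsilon_{J_a},\qquad \hat\epsilon_j=z_j-\hat m(x_j),\tag{4}$$

where the $J_a$ are i.i.d. uniform on $\{1,\dots,n\}$. Put $w(x)=(w_j(x))_j$, $g=\hat m-m$ and $b(x)=\sum_jw_j(x)m(x_j)-m(x)$.

We call $\hat m$ a *local smoother of span* $k\in[1,n]$ if there is a non-random $r$, with $k/n\le r\lesssim k/n$, such that w.h.p., for all $x$ and $j$,

$$\sum_lw_l(x)=1,\qquad |w_j(x)|\lesssim 1/k,\qquad w_j(x)=0\ \text{ if }|x-x_j|>r.\tag{5}$$

Together, (3) and (5) give

$$\frac1k\lesssim\|w(x)\|^2\lesssim\frac1k,\quad \sum_l|w_l(x)|+\sum_l|w_j(x_l)|\lesssim1,\quad \int|w_j|\,dP_X\lesssim\frac1n,\quad |b(x)|\lesssim\frac kn.\tag{6}$$

#### 2.2.1 The kNN estimator

Here $w_j(x)=1/k$ for the $k$ donors nearest to $x$, and (5) follows from (3). The labels of these donors form a window $\{i(x)+1,\dots,i(x)+k\}$. We call $i(x)$ and $i(x)+k$ the *edges* of $x$.

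For $0<i<n-k$, the set $\{x:i(x)=i\}$ is an interval whose length is the average of two spacings, and so is $\lesssim1/n$. The two *end intervals*, on which $i(x)=0$ or $i(x)=n-k$, have length $\lesssim k/n$.

#### 2.2.2 The local linear estimator

Let $K$ be the Gaussian kernel and $(\log n)^2/n\le h\le1$. Put $k=nh$ and $q_j=(x_j-x)/h$. The weights are [7]

$$w_j(x)=\frac{K(q_j)}k\,(1,0)\,\mathbf S(x)^{-1}(1,q_j)^\top,\qquad \mathbf S(x)=\frac1k\sum_jK(q_j)(1,q_j)^\top(1,q_j).\tag{7}$$

Under (3), every subinterval of $[0,1]$ of length $h/8$ contains between $ck$ and $Ck$ donors. Hence the eigenvalues of $\mathbf S(x)$ are bounded away from $0$ and $\infty$, uniformly in $x$ and $h$.

Setting $K$ to zero outside $[-\log n,\log n]$ changes the weights by $O(n^{-\infty})$ and gives a local smoother of span $k$. We call it the *truncated* estimator. It is used only in proofs.

## 3 Evaluation of the matching noise of the whole file

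Call a local smoother *stable* if there are non-random functions $\bar m=\bar m_n$ such that w.h.p.

$$\int(m+b-\bar m)^2\,dP_X\lesssim1/k.\tag{8}$$

This restricts only the fluctuation of the bias with the donor covariates. By (6), it holds automatically, with $\bar m=m$, when $k\le n^{2/3}$.

**Proposition 1** *Assume model (2), fix $\delta>0$, and let $n\to\infty$.*

*(a) For kNN random hot deck with $1\le k\le n^{3/4}$, $\Delta\to0$ if $N\le n^{1/2-\delta}$. For every $k$, $\Delta\to1$ if $N\ge n^{1/2+\delta}$.*

*(b) For mean kNN plus random residual with $n^{1/2}\le k\le n^{2/3}$, $\Delta\to0$ if $N\le n^{-\delta}\sqrt{nk}$. For every $k$, $\Delta\to1$ if*
$$N\ge n^\delta\min\big(\sqrt{nk},\ n^{3/2}/k\big).$$

*(c) For the Gaussian-kernel local linear estimator plus random residual with $h=n^{-1/2}$, $\Delta\to0$ if $N\le n^{3/4-\delta}$. For every non-random $h\in[(\log n)^2/n,1]$, $\Delta\to1$ if*
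$$N\ge n^\delta\min\big(n\sqrt h,\ \sqrt{n/h}\big).$$

*(d) For every stable local smoother of span $k$ plus random residual, $\Delta\to1$ if*
$$N\ge n^\delta\min\big(\sqrt{nk},\ nk^{-1/4}\big).$$

The minima in (b) and (d) are at most $n^{5/6}$, with equality at $k=n^{2/3}$. The minimum in (c) is at most $n^{3/4}$.

Since $\Delta$ is nondecreasing in $N$, we may assume that $\delta\le1/100$ and that $N$ is the extreme integer allowed by the statement being proved. Where a minimum occurs, we pass to subsequences on which the same term attains it.

**Proof of (a)** Given $B$, the $J_a$ are i.i.d. on $n$ values. The probability that they are distinct is largest in the uniform case, so it is at most $e^{-N(N-1)/(2n)}$. A repeated label produces equal values of $\tilde Z$, an event of probability zero for genuine data. This proves the second claim.

Under (3), each donor is chosen with probability $\lesssim1/n$. Hence the labels are distinct w.h.p. when $N\le n^{1/2-\delta}$. Given all covariates and distinct labels, the $\tilde Z_a$ are independent $N(m(x_{J_a}),1)$. Their Kullback–Leibler divergence from genuine values is $\lesssim N(k/n)^2\to0$. ∎

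## 4 Files that can be told from genuine data

The negative parts of Proposition 1(b)–(d) follow from Propositions 2 and 3 below.

### 4.1 Tests based on quadratic statistics

We use tests of the chi-square type familiar from [9].

**Lemma 1** *Let $V\in\mathbb C^M$ be a non-random function of one record, and put $\theta=\|EV\|^2$ and $\Gamma=EVV^*$. Suppose that a genuine record has $\|\Gamma\|\lesssim1$ and $\theta\le\sqrt M/N$. Suppose also that an imputed record, conditionally on $B$, has w.h.p. $\|\Gamma\|\lesssim1$ and $\theta\gtrsim n^\delta\sqrt M/N$. Then $\Delta\to1$.*

**Proof** Genuine records are i.i.d., and so are imputed records given $B$. The average of $\operatorname{Re}\langle V_a,V_{a'}\rangle$ over $a\ne a'$ is a U-statistic with mean $\theta$. Its variance is at most $4\|\Gamma\|\theta/N+4M\|\Gamma\|^2/N^2$. Compare it with $n^{\delta/2}\sqrt M/N$ and apply Chebyshev's inequality. ∎

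**Proposition 2** *For procedure (4) with a local smoother of span $k$, $\Delta\to1$ in each of the following cases:*

*(i) $k\le n^{2/3}$ and $N\ge n^\delta\sqrt{nk}$;*

*(ii) $k\ge n^{2/3}$, the smoother is stable, and $N\ge n^{1+\delta}k^{-1/4}$.*

*Case (i) also holds for the untruncated estimator (7).*

**Proof** (i) Divide $[0,1]$ into $M$ equal cells $A_l$ of length between $2r$ and $4r$, and let
$$V=\sqrt M\,(Z-m(X))\,\big(1_{A_l}(X)\big)_{l\le M}.$$
The matrix $\Gamma$ is diagonal. In both situations $\|\Gamma\|\lesssim1$, because w.h.p. $|\tilde Z|\lesssim\max_j|z_j|\lesssim1$. For genuine data $\theta=0$. For imputed data,
$$\theta\gtrsim\frac1M\sum_l\mu_l^2,\qquad \mu_l=\frac1{P_X(A_l)}\int_{A_l}g\,dP_X+\frac1n\sum_j\hat\epsilon_j.$$

Given the donor covariates, the differences $\mu_{4l}-\mu_{4l-2}$ are independent normal variables, since they involve disjoint sets of donors. Their variances are $\gtrsim1/k$, because the weights averaged over a cell sum to one and involve $\lesssim k$ donors. Whatever its mean, a normal variable exceeds its standard deviation in modulus with probability at least $0.3$. Since $M\to\infty$, w.h.p. $\theta\gtrsim1/k\gtrsim n^\delta\sqrt M/N$, and Lemma 1 applies. Changing the weights by $O(n^{-\infty})$ affects none of these bounds.

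(ii) By (6), (8) and Markov's inequality, w.h.p. $\int(\hat m-\bar m)^2dP_X\le\rho^2$, where $\rho$ is non-random and $k^{-1/2}\le\rho\lesssim k^{-1/2}$. Put
$$M=\lfloor1/(\rho\log n)\rfloor,\qquad \omega_l=l\log n,\qquad V=\big(e^{\mathrm i\omega_l(Z-\bar m(X))}\big)_{l\le M}.$$
Let $\varphi$ be the characteristic function of $Z-\bar m(X)$. Then $\theta=\sum_l|\varphi(\omega_l)|^2$. The matrix $\Gamma$ is Toeplitz, so $\|\Gamma\|\le1+2\sqrt{M\theta}$. For genuine data $\theta=O(n^{-\infty})$.

For imputed data, $\varphi$ is the product of $\int e^{\mathrm i\omega(\hat m-\bar m)}dP_X$ and $n^{-1}\sum_je^{\mathrm i\omega\hat\epsilon_j}$. The first factor has modulus at least $1-\omega^2\rho^2/2\ge1/2$ at every $\omega_l$. Hence $\Theta/4\le\theta\le\Theta$, where
$$\Theta=\frac Mn+\frac1{n^2}\sum_l\sum_{j\ne j'}e^{\mathrm i\omega_l(\hat\epsilon_j-\hat\epsilon_{j'})}.$$

By (6), a nonzero integer combination of at most four residuals has variance at least $1/2$, given the donor covariates. In the expansion of $E|\Theta-M/n|^2$, every product of two different terms therefore has expectation at most $e^{-(\log n)^2/4}$ in modulus. Thus $E|\Theta-M/n|^2\le M/n^2+O(n^{-\infty})$, and $n\Theta/M\to1$ in probability.

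Since $\sqrt k\lesssim M\le\sqrt n$, w.h.p. $\|\Gamma\|\le4$ and $\theta\gtrsim n^\delta\sqrt M/N$. Lemma 1 applies again. ∎

### 4.2 Tests based on repeated residuals

**Proposition 3** *For procedure (4), $\Delta\to1$ in each of the following cases:*

*(i) $\hat m$ is the kNN estimator, $k\ge n^{2/3}$ and $N\ge n^{3/2+\delta}/k$;*

*(ii) $\hat m$ is the estimator (7), its bandwidth may depend on $B$ and lies w.h.p. in $[h,1]$ for a non-random $h\ge n^{-1/2}$, and $N\ge n^\delta\sqrt{n/h}$.*

**Proof** (i) The kNN estimator is constant on $[0,x_k/2]$. W.h.p. this interval contains at least $cNk/n\ge cn^{1/2+\delta}$ recipients. Two of them then draw the same label w.h.p., and receive the same imputed value.

(ii) We may assume $N\le n$. Differentiating (7) shows that w.h.p. $\sup|\hat m^{(l)}|\lesssim h^{-l}$ for each fixed $l$, simultaneously for all bandwidths in $[h,1]$.

Divide $[0,1]$ into $\lceil n^\delta/h\rceil$ equal intervals. On each, replace $\hat m$ by its Taylor polynomial of degree $\lceil4/\delta\rceil$, written in the variable that rescales the interval to $[0,1]$. Round the coefficients to multiples of $n^{-4}$. W.h.p. this approximates $\hat m$ uniformly within $n^{-3}$ by a member of a non-random class $\mathcal F$. We have $\log|\mathcal F|\le H$ for an integer $H$ with $1\le H\lesssim n^\delta/h$, so $H=o(N^2/n)$.

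Reject genuineness if there are $f\in\mathcal F$ and $H$ disjoint pairs of records, each satisfying
$$|Z_a-f(X_a)-Z_{a'}+f(X_{a'})|\le2n^{-3}.$$
For genuine data, the probability of rejection is at most $e^H(N^2n^{-3})^H\le(e/n)^H\to0$.

For imputed data, it suffices to find $H$ disjoint pairs, each sharing a label. W.h.p. the first half of the recipients draws at least $N/8$ distinct labels. Until $H\le N/16$ of these have been drawn again, each recipient in the second half draws one of the others with conditional probability at least $N/(16n)$. Since $H=o(N^2/n)$, the required pairs exist w.h.p. ∎

## 5 Files that cannot be told from genuine data

We treat two cases together:

- **(K)** the kNN estimator with $n^{1/2}\le k\le n^{2/3}$;
- **(P)** the truncated local linear estimator with $k=nh=n^{1/2}$.

Set $N=\lfloor n^{-\delta}\sqrt{nk}\rfloor$ and $T=N^2/n$. We repeatedly use
$$T\le n^{-2\delta}k,\qquad k^3\le n^2,\qquad n\le k^2.$$
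We condition on donor covariates satisfying (3). All bounds are uniform in them.

In both cases,

$$\sup|b|\lesssim k^{-1/2},\qquad \int|b|\,dP_X+\frac1n\sum_j|b(x_j)|\lesssim n^{-1/2}.\tag{9}$$

Only the second bound in case (K) is not immediate from (6). For $x\in[r,1-r]$, let $\rho\le r$ be the distance to the $k$th neighbour. The sum of $x_j-x$ over the neighbours is
$$\int_0^\rho\big(\#\{j:x_j\in(x+y,x+\rho]\}-\#\{j:x_j\in[x-\rho,x-y)\}\big)\,dy.$$
By (3) and the Lipschitz density, the integrand is $\tilde O(\sqrt k+nr^2)$. Taylor's formula then gives $|b(x)|\lesssim\sqrt k/n+(k/n)^2\lesssim n^{-2/3}$. The remaining points contribute $\lesssim(k/n)^2$ to each average in (9).

Given $B$, an imputed record has a singular law. To deal with this, call the file *jittered* if an independent $N(0,k^{-2})$ variable is added to each $\tilde Z_a$. We first show that jittering cannot be detected, and then that the jittered file is close to a genuine one.

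### 5.1 Jittering does not change the law of the file

**Proposition 4** *In cases (K) and (P), the total variation distance between the imputed and jittered files tends to zero. In case (P), so does the distance between the files imputed with the truncated and untruncated estimators.*

**Proof** Given the $X_a$ and the $J_a$, the vector $(\tilde Z_a)$ is normal, with covariance matrix $\Sigma$, say. The Kullback–Leibler divergence caused by jittering is at most $\frac14k^{-4}\operatorname{tr}\Sigma^{-2}$. By Pinsker's inequality, it suffices to show that this tends to zero in probability.

For $v\in\mathbb R^N$ we have $v^\top\Sigma v=\|u\|^2$, where

$$u=t+\sum_av_aw(X_a)-\sum_jt_jw(x_j),\qquad t_j=\sum_{a:J_a=j}v_a.\tag{10}$$

Let $\mathcal S$ be the set of labels drawn, and $\mathcal T$ the set of recipients who share their label with another. First-moment bounds show that w.h.p. $|\mathcal T|\lesssim T$, no label is drawn seven times, and $\mathcal S$ contains no $\lceil\log n\rceil$ consecutive integers. Fix such labels.

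For $j\in\mathcal S$, let $j'$ be a nearest label outside $\mathcal S$. Define $(Dy)_j=y_j-y_{j'}$ for $y\in\mathbb R^n$. Then $\|D\|\lesssim1$ and $\|Dt\|=\|t\|$. Moreover $\|Dw(x)\|\lesssim\beta$, with the following values of $\beta$.

- In case (K), $\beta=k^{-1}$, since $Dw(x)$ has $\lesssim1$ nonzero entries.
- In case (P), $\beta=k^{-3/2}$, since by (7) it has $\lesssim k$ nonzero entries, each $\tilde O(k^{-2})$.

Applying $D$ to (10), and using $\sum_j|t_j|\le\sum_a|v_a|\le\sqrt N\|v\|$, gives

$$\|t\|^2\lesssim\|u\|^2+N\beta^2\|v\|^2.\tag{11}$$

*Case (K).* For $a\in\mathcal T$, consider the set consisting of $0,k,n-k,n$ and the edges of the other members of $\mathcal T$. Let $d_a$ be the distance from $i(X_a)$ to this set, or $\sqrt k$ if that is smaller. For distinct $a,a'\in\mathcal T$ and $1\le d<\sqrt k$,
$$\Pr(d_a\le d,\ d_{a'}\le d)\lesssim(k/n+dT/n)^2+d/n.$$
To see this, condition on the other members of $\mathcal T$. One possibility is that both $i(X_a)$ and $i(X_{a'})$ lie in a given set of $\lesssim dT$ integers, which includes $0$ and $n-k$. Otherwise one of them lies outside this set and within $d$ of an edge of the other recipient.

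From each group sharing a label, remove one member with least $d_a$. Call the remaining subset of $\mathcal T$ by $\mathcal R$. There are $\lesssim T$ pairs sharing a label, so
$$E\,\#\{a\in\mathcal R:d_a\le d\}\lesssim d^2(Tk^2+T^3)/n^2+dT/n\lesssim d^2n^{-2\delta}.$$
Sum over dyadic values of $d$, and note that the terms with $d_a\ge\sqrt k/2$ contribute $\lesssim T/k$. It follows that w.h.p.

$$\min_{a\in\mathcal R}d_a\ge(\log n)^2,\qquad \sum_{a\in\mathcal R}d_a^{-2}\lesssim n^{-2\delta}.\tag{12}$$

Also $\|v\|^2\lesssim\|t\|^2+\sum_{\mathcal R}v_a^2$. Since $N/k^2\le n^{-1/4}$, inequality (11) gives

$$\|v\|^2\lesssim\|u\|^2+\sum_{a\in\mathcal R}v_a^2.\tag{13}$$

For $a\in\mathcal R$, let $I_a^-$ and $I_a^+$ be the sets of integers in $(i(X_a)-d_a/2,\,i(X_a)]$ and $(i(X_a),\,i(X_a)+d_a/2]$. Their unions $I_a$ are disjoint. Each half contains $\gtrsim d_a$ labels outside $\mathcal S$. Define
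$$\Lambda_ay=\text{mean of }y\text{ over }I_a^+\setminus\mathcal S\ -\ \text{mean of }y\text{ over }I_a^-\setminus\mathcal S.$$
Then $\Lambda_at=0$ and $\Lambda_aw(X_a)=1/k$. For any $x$ we have $|\Lambda_aw(x)|\le1/k$, and $\Lambda_aw(x)=0$ unless $x$ has an edge in $I_a$. No other member of $\mathcal T$ has such an edge. For $a'\notin\mathcal T$ we have $v_{a'}=t_{J_{a'}}$. Hence (10) gives
$$|v_a|\le k|\Lambda_au|+\sum\nolimits^{(a)}|t_j|.$$
The last sum has one term for each recipient outside $\mathcal T$, and one for each drawn donor, with an edge in $I_a$.

Apply a binomial tail bound to all intervals of length at most $2\sqrt k$ that avoid $0,k,n-k,n$. It shows that w.h.p. each of these sums has $\lesssim1+N\sqrt k/n$ terms. Each $t_j$ occurs at most four times altogether. The Cauchy–Schwarz inequality and (11) yield
$$\sum_{\mathcal R}d_av_a^2\lesssim k^2\|u\|^2+(\sqrt k+Nk/n)\|t\|^2\lesssim k^2\|u\|^2+n^{-\delta}\|v\|^2.$$
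By (13) the last term can be absorbed, so $\sum_{\mathcal R}d_av_a^2\lesssim k^2\|u\|^2$.

Order the $d_a$, $a\in\mathcal R$, as $d_{(1)}\le d_{(2)}\le\cdots$. On the subspace where the coordinates corresponding to the first $l-1$ of them vanish, (13) gives $\|v\|^2\lesssim k^2\|u\|^2/d_{(l)}$. By the Courant–Fischer theorem, the $l$th smallest eigenvalue of $\Sigma$ is $\gtrsim d_{(l)}/k^2$ for $l\le|\mathcal R|$. By (13), the other eigenvalues are $\gtrsim1$. Thus (12) gives
$$k^{-4}\operatorname{tr}\Sigma^{-2}\lesssim n^{-2\delta}+N/k^4\to0.$$

*Case (P).* Now $Tr\lesssim n^{-2\delta}$. Call the components of $\bigcup_{a\in\mathcal T}[X_a-r,X_a+r]$ *clusters*, and fix an integer $l_0>1+1/\delta$. The expected number of sets of $l_0$ members of $\mathcal T$ within an interval of length $2l_0r$ is $\lesssim T(Tr)^{l_0-1}\to0$. So w.h.p. each cluster has fewer than $l_0$ members and length at most $2l_0r$.

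Form a bipartite multigraph on the clusters and the repeated labels, in which each $a\in\mathcal T$ links its cluster to $J_a$. A path passing through $l$ labels determines $l$ disjoint pairs of recipients, each sharing a label, with consecutive pairs having members within $2l_0r$ of each other. For fixed $l$, the expected number of such chains is $\lesssim T(Tr)^{l-1}$. The expected number of closed chains is $\lesssim(Tr)^l$. Hence w.h.p. there is no path through $l_0$ labels and no cycle. The degrees are bounded, so the graph is a forest with components of bounded size.

In such a forest, each $v_a$, $a\in\mathcal T$, is a signed sum of boundedly many vertex totals. The total at label $j$ is $t_j$. Put $y=\sum_{\mathcal T}v_aw(X_a)$. Since the weights sum to one, the total at a cluster is the sum of $y_j$ over the $\lesssim k$ donors in that cluster. Therefore
$$\|v\|^2\lesssim\|t\|^2+k\|y\|^2.$$

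The matrices with rows $w(x_j)$ and $w(X_a)$ have, w.h.p., absolute row and column sums $\lesssim1$, and hence norms $\lesssim1$. So (10) gives $\|y\|\lesssim\|u\|+\|t\|$. By (11),
$$\|v\|^2\lesssim k\|u\|^2+Nk^{-2}\|v\|^2.$$
All eigenvalues of $\Sigma$ are therefore $\gtrsim1/k$, and $k^{-4}\operatorname{tr}\Sigma^{-2}\lesssim N/k^2\to0$.

Finally, removing the truncation changes the conditional mean and covariance by $O(n^{-\infty})$. The eigenvalue bound shows that the change in total variation tends to zero. ∎

### 5.2 The jittered file is close to a genuine file

Let $\phi_s$ be the $N(0,s^2)$ density, $\phi=\phi_1$, and
$$\hat f(y)=\frac1n\sum_j\phi_{1/k}(y-\hat\epsilon_j).$$
Given $B$, the jittered records are i.i.d. The conditional density of $\tilde Z-m(X)$ given $X=x$ is $\hat f(\cdot-g(x))$. Define $L>0$ by $\phi(L)=1/N$, and write $\|\psi\|_\phi^2=\int\psi^2\phi$.

The dependence among the residuals is handled by the following inequality of Chen, Dafnis and Paouris [4, Theorem 1(i)]. Let $(U_j)$ be a normal vector with covariance matrix $\mathbf C$, and suppose that $\kappa\operatorname{diag}(\mathbf C)-\mathbf C$ is positive semidefinite. Then, for nonnegative measurable $F_j$,

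$$E\prod_jF_j(U_j)\le\prod_j\big(EF_j(U_j)^\kappa\big)^{1/\kappa}.\tag{14}$$

**Lemma 2** *There is $\kappa\lesssim1$ such that every real $\psi$ supported in $[-2L,2L]$, with $\|\psi\|_\infty\le n/\kappa$, satisfies*
$$\log E\exp\int\psi(\hat f-\phi)\lesssim\|\psi\|_\phi/\sqrt n+\|\psi\|_\phi^2/n.$$
*Consequently, for any bounded $\psi$ with this support and any fixed $C$, with probability at least $1-n^{-C}$,*
$$\Big|\int\psi(\hat f-\phi)\Big|\lesssim\|\psi\|_\phi/\sqrt n+\|\psi\|_\infty/n.$$

**Proof** Let $U_j$ be $\hat\epsilon_j$ plus an independent $N(0,k^{-2})$ variable. Its mean is $-b(x_j)$ and its variance is $1+\tilde O(1/k)$. By (6), the covariance matrix of $(U_j)$ has norm $\lesssim1$. Thus (14) applies with some $\kappa\lesssim1$.

Jensen's inequality, (14) and the bound $e^y\le1+y+y^2$ for $|y|\le1$ give
$$\log E\exp\int\psi\hat f\le\frac1n\sum_jE\psi(U_j)+\frac\kappa{n^2}\sum_jE\psi(U_j)^2.$$
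On $[-2L,2L]$, the density of $U_j$ is $\phi\cdot(1+\tilde O(|b(x_j)|+1/k))$. The first claim follows from (9). For the second, apply Markov's inequality to $\pm\psi/(\|\psi\|_\phi/\sqrt n+\kappa\|\psi\|_\infty/n)$. ∎

**Proposition 5** *In cases (K) and (P), the total variation distance between the jittered file and a genuine file tends to zero.*

**Proof** We use the truncated second moment method [9].

*Step 1. A typical donor file.* Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $[-L,L]$ and zero outside $[-L-1/L,L+1/L]$, with each derivative $\tilde O(1)$. Then $1/\phi\le CN$ on its support, and $\int(1-\chi)\phi=o(1/N)$. Put
$$\nu=\chi(\hat f-\phi)/\sqrt\phi,\qquad A_\alpha(\omega)=\int e^{\mathrm i\omega y}y^\alpha\nu(y)\,dy\quad(\alpha=0,1),\qquad \Omega=kn^{\delta/4}.$$

There is an event $G$, of probability tending to one, on which

$$\sup|g|\le\tau\ \text{ for a non-random }\tau\lesssim k^{-1/2},\tag{15}$$

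$$\sup_{|\omega|\le\Omega}\big(|A_0(\omega)|+|A_1(\omega)|\big)+\Big|\int y\,\nu(y)\sqrt{\phi(y)}\,dy\Big|\lesssim n^{-1/2},\tag{16}$$

$$\int_I\hat f\lesssim\int_I\phi+1/n\quad\text{for all intervals }I\subset[-2L,2L].\tag{17}$$

For (15), use (6), (9) and normal tail bounds. The kNN fit takes at most $n$ values, and in case (P) a grid of polynomial size suffices. For (16) and (17), use Lemma 2 on grids of polynomial size.

With $s=1/k$ we have $\phi_s(y)\le s^{-1}\int_{y-s}^{y+s}\phi_s$. Hence (17) implies

$$\hat f\lesssim\phi+k/n\quad\text{on the support of }\chi.\tag{18}$$

The $l$th derivative of $\nu$ has $L^2$ norm $\lesssim\sqrt Nk^{l+1}$ for each fixed $l$. Thus Plancherel's identity and (16) give, on $G$,

$$\int_{|\omega|>\Omega}\big(|A_0|^2+|A_1|^2\big)=O(n^{-\infty}),\qquad \|\nu\|_2^2\lesssim\Omega/n.\tag{19}$$

*Step 2. The second moment.* Let $P_0$ be the law of a genuine file. Let $Q$ be the subprobability measure obtained from the law of the jittered file by restricting to $G$ and replacing $\hat f$ by $\chi\hat f$. Its mass is at least
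$$\Pr(G)-N\max_j\Pr(|U_j|>L)\to1.$$
It therefore suffices to prove $\limsup\int(dQ/dP_0)^2dP_0\le1$.

Let primes denote an independent copy of the donor errors. Since $\chi\hat f\le f^*:=\phi+\nu\sqrt\phi$,
$$\int\Big(\frac{dQ}{dP_0}\Big)^2dP_0\le E\,1_{G\cap G'}\Big(\int R(g(x),g'(x))\,dP_X(x)\Big)^N,$$
where
$$R(t,t')=\int\frac{f^*(z-t)f^{*\prime}(z-t')}{\phi(z)}\,dz.$$

Expand $R$ into four terms, on $G\cap G'$ and for $|t|,|t'|\le\tau$. The term containing $\phi$ twice is $e^{tt'}=1+tt'+o(1/N)$.

One mixed term is
$$\int\nu(y)\sqrt{\phi(y)}\,e^{t'(y+t)-t'^2/2}dy\le\int(1-\chi)\phi+\tilde O\big(\tau/\sqrt n+\tau^2\sqrt{\Omega/n}\big)=o(1/N),$$
by (16) and (19). The other is bounded in the same way.

With $\Psi_\alpha(\zeta)=\int y^\alpha\nu(y)\nu'(y+\zeta)\,dy$, the last term is
$$\int\nu(y)\nu'(y+t-t')\,e^{y(t+t')/2+t^2/2-(t-t')^2/4}dy=\Psi_0(t-t')+\frac{t+t'}2\Psi_1(t-t')+\tilde O(\tau^2\Omega/n).$$
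The remainder is again $o(1/N)$.

Put $\zeta(x)=g(x)-g'(x)$, and let $c(x)$ be $(g(x)+g'(x))/2$ clipped to $[-\tau,\tau]$. On $G\cap G'$ we have obtained

$$\int R\,dP_X\le1+o(1/N)+\int gg'\,dP_X+\sum_{\alpha=0}^1\int c^\alpha\,\Psi_\alpha(\zeta)\,dP_X.\tag{20}$$

Set $\gamma=\delta/8$. Call a random variable $W$ *negligible* if
$$E\,1_{G\cap G'}\exp(n^\gamma NW)\le n^C$$
for some constant $C$. By Hölder's inequality, a sum $W$ of a fixed number of negligible variables satisfies $\limsup E\,1_{G\cap G'}e^{NW}\le1$. It remains to bound the random terms of (20) by such a sum.

Given the first donor file in $G$, the variable $\int gg'\,dP_X$ is normal. By (6) and (9), its mean and standard deviation are $\tilde O(\tau/\sqrt n)$. Since $N\tau/\sqrt n\lesssim n^{-\delta}$, it is negligible.

For the other terms, let $\mathcal I$ be the complement of the two end intervals in case (K), and $\mathcal I=[0,1]$ in case (P). Plancherel's identity gives
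$$\Psi_\alpha(\zeta)=\frac1{2\pi}\int A_\alpha\overline{A_0'}\,e^{\mathrm i\omega\zeta}\,d\omega.$$
On $\mathcal I$, we split $e^{\mathrm i\omega\zeta(x)}$ into its mean $e^{-\omega^2\|w(x)\|^2}$ and a fluctuation. Steps 3 and 4 treat these two parts, and Step 5 treats the end intervals.

*Step 3. The fluctuation.* As in the theory of Gaussian local times [2], we estimate the Fourier transform of an occupation measure. Put
$$\ell_\alpha(\omega)=\int_{\mathcal I}c(x)^\alpha\big(e^{\mathrm i\omega\zeta(x)}-e^{-\omega^2\|w(x)\|^2}\big)\,dP_X(x).$$
By (16) and (19), the contribution to (20) is

$$\lesssim\frac1n\int_{|\omega|\le\Omega}|\ell_\alpha(\omega)|\,d\omega+O(n^{-\infty}).\tag{21}$$

Condition on the sums $\epsilon_j+\epsilon_j'$. This fixes $c$, while the $\eta_j=\epsilon_j-\epsilon_j'$ remain i.i.d. $N(0,2)$. Write $\|\cdot\|_{sg}$ for the conditional sub-Gaussian norm [13].

In case (P), divide $[0,1]$ into blocks of length between $2r$ and $4r$. The contributions of the even blocks to $\ell_\alpha$ are independent, centred and $O(r)$. The same holds for the odd blocks. Hoeffding's inequality gives $\|\ell_\alpha(\omega)\|_{sg}\lesssim\sqrt{k/n}$. Hence $N$ times the integral term in (21) has norm
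$$\lesssim(N/n)\,\Omega\sqrt{k/n}\le n^{-3\delta/4}.$$

In case (K),
$$\ell_\alpha(\omega)=\sum_{0<i<n-k}\pi_i\big(e^{\mathrm i\omega\zeta_i}-Ee^{\mathrm i\omega\zeta_i}\big),\qquad \zeta_i=\frac1k\sum_{j=i+1}^{i+k}\eta_j,\qquad |\pi_i|\lesssim\frac1n.$$
Reveal $\eta_1,\dots,\eta_n$ in order. At step $j$, the conditional expectation of $e^{\mathrm i\omega\zeta_i}$ changes only if $i<j\le i+k$, and then by at most
$$e^{-\omega^2(i+k-j)/k^2}\,\frac{|\omega|}k\,(|\eta_j|+2).$$
The exponential factors sum over $i$ to at most $\min(k,\,1+k^2/\omega^2)$. The martingale increments are thus conditionally sub-Gaussian. Multiplying their conditional moment generating functions gives
$$\|\ell_\alpha(\omega)\|_{sg}\lesssim n^{-1/2}\big\{\min(|\omega|,\,k/|\omega|)+|\omega|/k\big\}.$$
The integral of this bound over $|\omega|\le\Omega$ is $\lesssim kn^{-1/2+\delta/2}$. Hence $N$ times the integral term in (21) has norm
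$$\lesssim Nk\,n^{-3/2+\delta/2}\le n^{-\delta/2}.$$

In both cases, (21) is negligible.

*Step 4. The mean.* For $\alpha=1$, the contribution is $\tilde O(\tau\sqrt k/n)=\tilde O(1/n)$, by (6), (16) and (19). It is therefore negligible. For $\alpha=0$, it is
$$W=\int\nu'\,(\nu*\lambda),\qquad \lambda=\int_{\mathcal I}\phi_{\sqrt2\|w(x)\|}\,dP_X(x).$$
Given the first donor file in $G$, we can write
$$n^\gamma NW=\int\psi(\hat f'-\phi),\qquad \psi=n^\gamma N\chi\,(\nu*\lambda)/\sqrt\phi.$$

By (6), (16) and (19), $\|\nu*\lambda\|_2^2\lesssim\sqrt k/n$. Moreover, $\lambda\lesssim\sqrt k$ everywhere, and $\lambda=O(n^{-\infty})$ outside a centred interval of length $\lesssim k^{-1/2}$. Near the support of $\chi$, the function $\phi$ varies by a bounded factor over such a distance. So (17) gives
$$|\nu*\lambda|/\sqrt\phi\lesssim1+N\sqrt k/n\quad\text{on the support of }\chi.$$
Consequently
$$\frac{\|\psi\|_\phi^2+\|\psi\|_\infty}n\lesssim n^{2\gamma}\Big(\frac Nn+\frac{N^2\sqrt k}{n^2}\Big)\lesssim n^{-\delta}.$$
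Lemma 2, applied to the second donor file, shows that $W$ is negligible.

*Step 5. The end intervals in case (K).* Each end interval has probability $\pi\lesssim k/n$. On it, $\zeta(x)$ is a constant of modulus at most $2\tau$. By (19), the term with $\alpha=1$ is $\tilde O(\pi\tau\Omega/n)=\tilde O(n^{\delta/4-1})$, which is negligible.

The function $\Psi_0$ has a Lipschitz constant bounded by a power of $n$. Up to an error $n^{-2}$, the term with $\alpha=0$ is therefore at most the maximum of $\pi\Psi_0(\zeta)$ over a non-random grid of polynomial size in $[-2\tau,2\tau]$.

For fixed $\zeta$, apply Lemma 2 to the second file with $\psi=n^\gamma N\pi\chi\,\nu(\cdot-\zeta)/\sqrt\phi$. By (18) and (19),
$$\frac{\|\psi\|_\phi^2}n\lesssim n^{2\gamma}\frac{N^2k^2\Omega}{n^4}\le n^{-\delta},\qquad \frac{\|\psi\|_\infty}n\lesssim n^\gamma\frac{Nk}{n^2}\Big(1+\frac{Nk}n\Big)\lesssim n^{-\delta}.$$
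Thus each $\pi\Psi_0(\zeta)$ is negligible, uniformly in $\zeta$. Summing the exponential moments over the grid shows that the maximum is negligible too.

All terms of (20) have now been bounded, and the proposition follows. ∎

Propositions 4 and 5, averaged over the donor covariates, prove the positive parts of Proposition 1(b) and (c). This completes the proof of Proposition 1.

## 6 Comparison of the procedures

The table gives the supremum of the exponents $e$ for which $\Delta\to0$ with $N=\lfloor n^e\rfloor$, under model (2) and within the tuning ranges of Proposition 1.

| Procedure | Best exponent | Attained with | With the tuning used in [5] |
|---|---|---|---|
| Distance or kNN random hot deck | $1/2$ | any $k\le n^{3/4}$ | $1/2$ |
| Gaussian-kernel local linear plus residual | $3/4$ | $h=n^{-1/2}$ | at most $3/5$, if $h$ is of order $n^{-1/5}$ |
| Mean kNN plus residual | $5/6$ | $k=\lfloor n^{2/3}\rfloor$ | $3/4$, for $k=\lceil n^{1/2}\rceil$ |

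The entry $3/5$ follows from Proposition 3(ii). It covers data-driven bandwidths of order $n^{-1/5}$, the order targeted by the selectors in [5]. A bandwidth chosen to estimate $m$ well is thus much too large for this purpose.

The kNN estimator is limited by its boundary effect when $k>n^{2/3}$. By Proposition 1(d), however, removing that effect cannot raise the exponent $5/6$ within the class of stable local smoothers.

These conclusions do not conflict with the simulations in [5], which use a different criterion and a normally distributed covariate. They concern an analyst who does not hold the donor file, and procedures that draw with replacement. Drawing without replacement, as in subsampling [3,12], is a different problem. We have determined the exponents, but not the behaviour at the thresholds. The positive results for regression imputation use normality of the errors, and their extension to other error laws remains open.
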